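# On the Constant Factor in the Communication Cost of Enumerating Subgraphs by Map-Reduce

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many copies of each edge one round of map-reduce needs in order to find all instances of a fixed sample graph, when constant factors are not ignored. We consider schemes that route each edge without seeing the others, and we charge each of the $k$ reducers for the size of the largest. Here $k\to\infty$, and the number of nodes is large compared with $k$. For a sample graph with no isolated nodes and fractional vertex cover number $\tau$, the cost per edge has order $k^{1-1/\tau}$. We show that the leading constant always lies between 1 and 3, and that both extremes occur. It is 1 whenever the sample graph has a fractional perfect matching, and it has a closed form whenever the optimal fractional vertex cover is unique. Our schemes use hyperplanes of projective spaces as reducers. We then characterize the sample graphs for which the counting lower bound is asymptotically exact: if any scheme meets it, ours does. For the other sample graphs, the smallest of which have five nodes, every scheme exceeds the bound by a constant factor. Their exact constants remain open.

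## 1 Introduction

Afrati, Fotakis, and Ullman [2] give several one-round algorithms for finding the instances of a *sample graph* in a large *data graph*, and they compare them by the constants in their communication costs. For triangles and $k$ reducers, three successive methods make about $3k^{1/3}$, $2.73k^{1/3}$, and $1.82k^{1/3}$ copies of each edge. For general sample graphs they offer a variable-oriented and a bucket-oriented method, and leave the two unranked.

We ask where such improvements must stop. What is the best constant that any mapping scheme can achieve, and can it be predicted by counting the instances that fit in one reducer?

### 1.1 Measures of Complexity

The sample graph $S$ is fixed and has $p$ nodes, none isolated. Its instances need not be induced. The data graph has $m$ edges, and its nodes have names in $[n]=\{1,\dots,n\}$. A mapper sees only one edge, so it must provide for every instance that might be present.

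**Definition 1.1.** A *mapping scheme* for $S$ with $k$ reducers is a list of graphs $R_1,\dots,R_k$ on $[n]$ such that every instance of $S$ in the complete graph on $[n]$ lies in some $R_i$. The *density* of a graph $R$ on $[n]$ is $2|E(R)|/n^2$. The *load* $\varepsilon$ of the scheme is the largest density of an $R_i$, and its *cost* is $k\varepsilon$. Let $r_S(k)$ be the $\liminf$, as $n\to\infty$, of the minimum cost.

Reducer $i$ receives the data edges that belong to $R_i$. When the reducers have equal sizes and $n$ is large, the cost is the average number of copies per edge. Unequal reducers are charged for the largest, since otherwise it would be best to send everything to one reducer.

The measure also applies to sparse data. If the nodes of any data graph are named at random, a reducer of density $\varepsilon$ receives at least $\varepsilon m$ edges in expectation.

### 1.2 Outline of the Paper and Contributions

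Section 2 treats triangles. For a prime power $q$, it makes $q+1$ copies of each edge serve $q^3+q^2+q+1$ equal reducers. For large $n$, $q$ copies cannot do so.

Section 3 collects facts about fractional vertex covers. Section 4 turns an optimal cover, of weight $\tau$, into a scheme of cost at most $(c^+_S+o(1))k^{1-1/\tau}$. Section 5 evaluates the counting lower bound as $(c^-_S-o(1))k^{1-1/\tau}$. Both constants are explicit, and Theorem 5.1 shows the following.

1. Always $1\le c^-_S\le c^+_S\le3$.
2. If $S$ has a fractional perfect matching, both constants are 1. The bucket-oriented method of [2] has constant $p(p-1)/(p!)^{2/p}$ there, which tends to $e^2$.
3. If the optimal cover is unique, the two constants agree. Their common value can be 3.

Section 6 proves that the counting bound is asymptotically attained if and only if $c^-_S=c^+_S$ (Theorem 6.1). When $c^-_S<c^+_S$, we locate the cost within a factor of 2, but we neither find the constant nor prove that a limiting constant exists.

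### 1.3 Related Work

The algorithms of [2] build on the Partition algorithm of Suri and Vassilvitskii [18]. The counting method for lower bounds is due to Afrati, Das Sarma, Salihoglu, and Ullman [1]. They combine it with a theorem of Alon [4] to match [2] within a constant factor when $S$ has a fractional perfect matching. Beame, Koutris, and Suciu [5] obtain the exponent $1-1/\tau$ for joins on data without skew. For the related problem of allocating items so that every $d$ of them meet, Maheri, Namboodiri, and Elia [14] come within a factor $4e$ of the counting bound.

Covering point sets by hyperplanes is classical [10]. Hall, Kelly, and Tian [12] use finite planes for all-pairs comparison. Al Daas et al. [3] use Steiner systems to minimize communication in a symmetric tensor computation, and their partition would also give the constant 1 for triangles. Item 2 above is thus a short combination of known ingredients. Our main work concerns the remaining sample graphs.

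Janson, Oleszkiewicz, and Ruciński [13] found the order of the maximum number of instances in a graph with given numbers of nodes and edges. Day and Sarkar [7] introduced the hub-and-clique graphs that we use as reducers, counted the instances in them, and conjectured that they are extremal. We need the sparse limit of that conjecture (their Conjecture 3) in a form that also describes nearly extremal graphs, so we prove it as a lemma. The device of splitting nodes at a well-chosen degree comes from work on upper tails [6]. Lemma 6.2 is a weak form of a theorem of Filmus [9].

## 2 Triangles and Projective Space

### 2.1 The Counting Bound

For a graph $R$ on $[n]$, let $t(F,R)$ be the probability that a uniformly random map $\phi:V(F)\to[n]$ is a *homomorphism*, that is, takes every edge of $F$ to an edge of $R$. In a mapping scheme, every injective map from $V(S)$ is a homomorphism into some reducer. Hence

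$$\sum_{i=1}^k t(S,R_i)\ \ge\ 1-p^2/n. \tag{1}$$

**Lemma 2.1** (essentially [4]). *If $R$ has density at most $\varepsilon$, and $F$ contains node-disjoint edges and cycles with $j$ nodes in all, then $t(F,R)\le\varepsilon^{j/2}$.*

*Proof.* Disjoint parts of $F$ are mapped independently, and the bound is clear for an edge. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of the adjacency matrix of $R$, divided by $n$. Then $\sum\lambda_i^2\le\varepsilon$, so a cycle of length $l$ has $t(C_l,R)=\sum\lambda_i^l\le\varepsilon^{l/2}$. ∎

For triangles, (1) now gives $k\varepsilon^{3/2}\ge1-9/n$, so $r_S(k)\ge k^{1/3}$.

### 2.2 Planes as Reducers

The projective space $PG(d,q)$ has $1+q+\dots+q^d$ points and equally many hyperplanes. Any $d$ points lie in a hyperplane, and a hyperplane holds less than a fraction $1/q$ of the points.

**Theorem 2.1.** *Let $q$ be a prime power, let $k=q^3+q^2+q+1$, and let $k$ divide $n$. There is a mapping scheme for triangles with $k$ reducers of equal size that sends each edge to exactly $q+1$ reducers. For large $n$, every scheme with $k$ reducers of equal size sends some edge to at least $q+1$ reducers.*

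*Proof.* Hash the nodes evenly to the points of $PG(3,q)$, and create a reducer for each plane. Identify $\mathbb F_q^4$ with $\mathbb F_{q^2}^2$. The one-dimensional subspaces over $\mathbb F_{q^2}$ partition the points into $q^2+1$ lines, which we call *special*.

Assign a line to each edge. If its ends hash to different points, use the line through them. If they hash to the same point, use the special line through that point. Send the edge to the $q+1$ planes containing its line.

A triangle that hashes to three different points is received by any plane through them. If two of its nodes hash to $x$ and the third to $y$, possibly with $y=x$, it is received by any plane containing $y$ and the special line through $x$.

A plane has $q^2+q+1$ points and meets each of the $q^2+1$ special lines in either 1 or $q+1$ points. So it contains exactly one special line, and all reducers have the same size.

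Finally, equal reducers need on average at least $k^{1/3}-o(1)$ copies per edge as $n\to\infty$, and $k^{1/3}>q$. ∎

### 2.3 Comparison with Ordering by Bucket

| Copies per edge | 3 | 4 | 6 | 8 | 10 |
|---|---|---|---|---|---|
| Reducers in [2, Section 2.3] | 10 | 20 | 56 | 120 | 220 |
| Reducers in Theorem 2.1 | 15 | 40 | 156 | 400 | 820 |
| Upper limit for equal reducers | 27 | 64 | 216 | 512 | 1000 |

*Figure 1: The number of reducers that a given communication cost supports.*

The worked example of [2] communicates $10m$ edges to 220 reducers, an average of $m/22$ each. With $q=5$ we communicate $6m$ edges to 156 reducers, an average of $m/26$ each.

## 3 Sample Graphs and Their Covers

A *cover* of $S$ is a function $w:V(S)\to\{0,\frac12,1\}$ with $w(u)+w(v)\ge1$ for each edge $uv$. It is *optimal* if its total weight is minimum. We write $X_w$, $Q_w$, and $I_w$ for the sets of nodes of weight $1$, $\frac12$, and $0$. A *packing* is a collection of node-disjoint edges and odd cycles of $S$, called its *pieces*.

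We use a standard fact [15, 17]. The weight of an optimal cover is the fractional vertex cover number $\tau$, and the largest packings have $2\tau$ nodes. Thus $p=2\tau$ exactly when $S$ has a fractional perfect matching.

Fix a largest packing, and let $U$ be the set of $p-2\tau$ nodes that it misses. No two nodes of $U$ are adjacent.

**Lemma 3.1.** *Let $w$ be an optimal cover. Then $U\subseteq I_w$, and each piece either lies within $Q_w$ or is an edge from $X_w$ to $I_w$. The set $X_w$ determines $w$, and it is nonempty if $U$ is.*

*Proof.* A piece with $j$ nodes has weight at least $j/2$, and these amounts sum to $\tau$. So $U$ has weight 0, and every edge of every piece has weight exactly 1. On an odd cycle, that forces all weights to be $\frac12$.

By optimality, $I_w$ consists of exactly the nodes outside $X_w$ whose neighbors are all in $X_w$. The last sentence of the lemma follows. ∎

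The next lemma uses familiar ways of combining optimal covers (compare [16]).

**Lemma 3.2.**

(a) *There is an optimal cover $w_0$, with sets $X_0,Q_0,I_0$, such that every optimal cover agrees with $w_0$ outside $Q_0$.*

(b) *Suppose there are at least two optimal covers and no two have the same set $Q_w$. Then the induced graph $S[Q_0]$ is not a disjoint union of edges. Also, there is a nonempty $Y\subseteq Q_0$, with $|Y|\le|Q_0|/2$, that meets $I_w$ for every optimal $w\ne w_0$.*

*Proof.* Represent $w$ by $\sigma=2w-1$, so that the constraints read $\sigma(u)+\sigma(v)\ge0$. For optimal $\sigma$ and $\sigma'$, let $\sigma\sqcup\sigma'$ be the sign of $\sigma+\sigma'$, and let $\sigma\sqcap\sigma'$ be $(\sigma+\sigma')/2$ rounded toward zero. Both are odd nondecreasing functions of $\sigma+\sigma'$, so both are covers. Their sum is $\sigma+\sigma'$, so both are optimal. Combining all optimal covers by $\sqcap$ proves (a).

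For (b), note that $Q_0\neq\emptyset$. If an edge $uv$ were a component of $S[Q_0]$, all other neighbors of $u$ and $v$ would be in $X_0$. Changing their weights to $(0,1)$ or to $(1,0)$ would give two optimal covers with the same $Q_w$.

Next, no node has opposite nonzero signs in two optimal covers $\sigma,\sigma'$. Otherwise $\sigma\sqcup(\sigma\sqcup\sigma')$ and $\sigma'\sqcup(\sigma\sqcup\sigma')$ would differ at that node and vanish on the same set. So combining all optimal covers by $\sqcup$ gives an optimal $w^*$ with $I_w\subseteq I_{w^*}$ for all optimal $w$.

Let $Y=I_{w^*}\cap Q_0$. Every optimal cover has weight $|Q_0|/2$ on $Q_0$, so it has equally many 0's and 1's there. Thus $|Y|\le|Q_0|/2$. Moreover, each optimal $w\ne w_0$ has a 0 in $Q_0$, and that node is in $Y$. ∎

**Definition 3.1.** For an optimal cover $w$ and $0\le a\le\frac12$, let
$$T_w(a)=a^{|X_w|}(1-2a)^{|Q_w|/2},$$
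with $0^0=1$. With $w$ ranging over the optimal covers, put
$$\kappa=\max_a\sum_wT_w(a),\qquad \kappa_1=\max_a\max_wT_w(a),\qquad c^-_S=\kappa^{-1/\tau},\qquad c^+_S=\kappa_1^{-1/\tau}.$$

Let $\theta_w=|X_w|/\tau$. Since $|X_w|+|Q_w|/2=\tau$, the term $T_w$ is largest at $a=\theta_w/2$. Therefore
$$c^+_S=\min_w c(\theta_w),\qquad\text{where}\quad c(\theta)=\frac{2^\theta}{\theta^\theta(1-\theta)^{1-\theta}}. \tag{2}$$

## 4 Mapping Schemes for Arbitrary Sample Graphs

### 4.1 The Hub-and-Clique Scheme

Choose an optimal cover $w$ and primes $q_1,q_2$.

1. Hash the nodes by $h_1$ to the points of $PG(|X_w|,q_1)$, and by $h_2$ to the points of $PG(|Q_w|,q_2)$.
2. Create a reducer for each pair of hyperplanes, one from each space. Its *hub* is the set of nodes that $h_1$ sends into the first hyperplane. Its *clique* is the set that $h_2$ sends into the second.
3. Send an edge to the reducer if it has at least one end in the hub or both ends in the clique.

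If $X_w$ or $Q_w$ is empty, omit the corresponding space, along with its terms in the formulas below.

**Theorem 4.1.** *As $k\to\infty$, $r_S(k)\le(c^+_S+o(1))k^{1-1/\tau}$.*

*Proof.* Let $\phi:V(S)\to[n]$ be injective. Some hyperplane contains $h_1(\phi(X_w))$, and some hyperplane contains $h_2(\phi(Q_w))$. Every edge of $S$ has an end in $X_w$ or both ends in $Q_w$. So the reducer for this pair receives the whole instance.

Choose $w$ and $a$ with $T_w(a)=\kappa_1$, and put $\varepsilon=(k\kappa_1)^{-1/\tau}$. Let $q_1,q_2$ be the largest primes with
$$q_1+1\le\frac1{a\varepsilon},\qquad q_2+1\le\frac1{\sqrt{(1-2a)\varepsilon}}.$$
The number of reducers is at most $(q_1+1)^{|X_w|}(q_2+1)^{|Q_w|}\le1/(\kappa_1\varepsilon^\tau)=k$.

For large $n$ and evenly distributed hash values, the load is at most $\varepsilon_1=2/q_1+1/q_2^2$. By the prime number theorem, $\varepsilon_1=(1+o(1))\varepsilon$. Finally, $k\varepsilon=c^+_Sk^{1-1/\tau}$. ∎

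Each instance can be emitted exactly once. A reducer that finds an instance takes the lexicographically first $\phi$ describing it and computes a canonical pair of hyperplanes for $\phi$ by Gaussian elimination. It emits the instance only if that pair is its own key.

### 4.2 Reducer Size and Computation Cost

**Theorem 4.2.** *Let all hash values be independent and uniform, let the data graph have maximum degree $\Delta$, and let $0<\gamma\le1$. With $\varepsilon_1$ as above, the probability that some reducer receives more than $(1+\gamma)\varepsilon_1m$ edges is at most*
$$k\exp\left(-\frac{\gamma^2\varepsilon_1m}{3(\Delta+1)}\right).$$

*Proof.* By Vizing's theorem, the data edges split into $\Delta+1$ matchings. Suppose a fixed reducer receives $Z_j$ edges of the $j$th matching, and let $Z=\sum Z_j$. Each $Z_j$ is a sum of independent indicators of mean at most $\varepsilon_1$. By Hölder's inequality,
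$$\mathbb E\,(1+\gamma)^{Z/(\Delta+1)}\le\prod_j\left(\mathbb E\,(1+\gamma)^{Z_j}\right)^{1/(\Delta+1)}\le e^{\gamma\varepsilon_1m/(\Delta+1)}.$$
Apply Markov's inequality, the bound $(1+\gamma)\ln(1+\gamma)-\gamma\ge\gamma^2/3$, and a union bound. ∎

Thus the cost in Theorem 4.1 is achieved, with high probability, on every data graph with $\Delta\log k=o(\varepsilon_1m)$.

On these graphs, the $O(n^{p-2\tau}m^\tau)$ serial algorithm of [2, Theorem 7.2] is also convertible with respect to our scheme. Running it at all reducers takes total time $O(k\,n^{p-2\tau}(\varepsilon_1m)^\tau)=O(n^{p-2\tau}m^\tau)$.

## 5 Lower Bounds on Communication Cost

### 5.1 The Instances at One Reducer

For $B\subseteq[n]$, write $\mu(B)=|B|/n$. Let $R$ have density at most $\varepsilon$. Given $B$, let $R'$ be $R$ without the edges that meet $B$, and let $d'(x)$ be the number of neighbors of $x$ outside $B$, divided by $n$. Define $a$ and $b$ by
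$$a\varepsilon=\frac1n\sum_{x\in B}d'(x),\qquad b\varepsilon=\frac1n\sum_{x\in B}d'(x)^2.$$
Then $0\le b\le a\le\frac12$, and $R'$ has density at most $(1-2a)\varepsilon$.

For $X\subseteq V(S)$, let $\mathcal E(X)$ be the event that the random map $\phi$ is a homomorphism from $S$ into $R$ with $\phi^{-1}(B)=X$.

**Lemma 5.1.** *For small $\varepsilon$, the set $B$ can be chosen so that the following hold.*

(a) *If $X$ is not $X_w$ for any optimal cover $w$, then $\Pr[\mathcal E(X)]=O(\varepsilon^\tau/\log(1/\varepsilon))$.*

(b) *For each optimal $w$, $\Pr[\mathcal E(X_w)]\le T_w(a)\varepsilon^\tau$. If $p>2\tau$, one factor $a$ in this bound may be replaced by $b$.*

*Proof.* Let $L=\ln(1/\varepsilon)$, and let $B_\eta$ be the set of nodes of degree at least $\eta n$. The density of $R$ is $\int_0^1\mu(B_\eta)\,d\eta$. So some $\eta\in[\varepsilon^{1/2},\varepsilon^{1/4}]$ has $\eta\,\mu(B_\eta)\le4\varepsilon/L$. Take $B=B_\eta$, and note that $\mu(B)\le4\sqrt\varepsilon/L$.

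(a) By Lemma 2.1, a piece with $j$ nodes contributes a factor of at most $\varepsilon^{j/2}$ to the probability, and these factors multiply to $\varepsilon^\tau$. Take the first of the following cases that applies. In each we gain a factor $O(1/L)$.

1. *$X$ contains a node of $U$, both ends of a single-edge piece, or a node of a cycle piece.* A node of $U$ gives an extra factor $\mu(B)$. The edge contributes at most $\mu(B)^2$. A cycle of length $j$ contributes at most $\mu(B)\varepsilon^{(j-1)/2}$, because its other nodes can be matched.

2. *Some $u\in U$ has a neighbor $z\notin X$.* Choose $\phi(u)$ last. Since $\phi(z)\notin B$, we get an extra factor $\eta$.

3. *Some piece $xy$ has $x\in X$, and $y$ has a neighbor $z\notin X$.* The earlier cases fail, so $y\notin X$ and $z$ lies in another piece. Choose $\phi(x)$ and $\phi(y)$ last. They contribute at most $\mu(B)\eta\le4\varepsilon/L$.

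If no case applies, each node of $X$ is matched by the packing to a partner outside $X$. Give weight 1 to $X$, weight 0 to these partners and to $U$, and weight $\frac12$ to the rest. Nodes of weight 0 have all their neighbors in $X$, so this is a cover. Its weight is $\tau$, contrary to the hypothesis on $X$.

(b) Use Lemma 3.1. The pieces within $Q_w$ must map into $R'$, so together they contribute at most $((1-2a)\varepsilon)^{|Q_w|/2}$. Each of the other $|X_w|$ pieces contributes $a\varepsilon$.

If there is a node $u\in U$, it has a neighbor $x\in X_w$. The node $u$ and the piece containing $x$ together contribute $b\varepsilon$. ∎

It follows that, as $\varepsilon\to0$,
$$t(S,R)\le(\kappa+o(1))\varepsilon^\tau. \tag{3}$$

The constant in (3) is best possible [7]. Take a hub of $a\varepsilon n$ nodes adjacent to everything and a disjoint clique of $\sqrt{(1-2a)\varepsilon}\,n$ nodes. For large $n$, the homomorphisms that send $X_w$ to the hub, $Q_w$ to the clique, and $I_w$ elsewhere have probability $(T_w(a)-o(1))\varepsilon^\tau$. These events are disjoint for different $w$. In particular, Lemma 2.1 implies $\kappa\le1$.

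### 5.2 The Optimal Constants

**Theorem 5.1.** *For every sample graph $S$ without isolated nodes,*
$$1\le c^-_S\le\liminf_{k\to\infty}\frac{r_S(k)}{k^{1-1/\tau}}\le\limsup_{k\to\infty}\frac{r_S(k)}{k^{1-1/\tau}}\le c^+_S\le\min(3,\,2c^-_S).$$
*If $S$ has a fractional perfect matching, then $c^-_S=c^+_S=1$. If $S$ has only one optimal cover $w$, then $c^-_S=c^+_S=c(\theta_w)$.*

*Proof.* The bound on the $\limsup$ is Theorem 4.1, which also shows that the optimal load tends to 0. Then (1) and (3) give $k\kappa\varepsilon^\tau\ge1-o(1)$, which is the bound on the $\liminf$. We have $c^-_S\ge1$ because $\kappa\le1$.

The number $c(\theta)$ is the geometric mean of $2/\theta$ and $1/(1-\theta)$ with weights $\theta$ and $1-\theta$. So it is at most the corresponding arithmetic mean, which is 3.

By Lemma 3.2(a), the optimal covers of $S$ restrict to distinct optimal covers of $S[Q_0]$, whose own $\kappa$ is at most 1. Hence $\sum_wT_w(a)\le a^{|X_0|}\le2^{-|X_0|}$. With $\theta=\theta_{w_0}$, this gives $c^-_S\ge2^\theta$, while $c^+_S\le c(\theta)\le2^{1+\theta}$.

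If $p=2\tau$, the cover with all weights $\frac12$ is optimal, and $c(0)=1$. If there is only one optimal cover, then $\kappa=\kappa_1$, and (2) gives the value. ∎

**Example 5.1.** The constant is 1 for all regular sample graphs and for the lollipop of [2]. For the square, the optimal cost is asymptotic to $\sqrt k$. The bucket-oriented and variable-oriented methods cost $\sqrt{6k}$ and $4\sqrt{2k}$.

**Example 5.2.** A path with an odd number of nodes has a unique optimal cover, with $\theta=1$. So does a complete bipartite graph with unequal sides. Their constant is 2.

**Example 5.3.** Join a triangle by one edge to the smaller side of $K_{3,4}$. The only optimal cover puts weight 1 on that side and $\frac12$ on the triangle. Then $\tau=9/2$ and $\theta=2/3$, so $r_S(k)\sim3k^{7/9}$.

## 6 When the Counting Bound Cannot Be Met

**Example 6.1.** The *chair* has a node $x$ adjacent to two leaves and to a node $u$, and one more edge $uv$. Its three optimal covers give $x$ weight 1 and give $(u,v)$ the weights $(1,0)$, $(0,1)$, or $(\frac12,\frac12)$. Thus $\tau=2$ and $\sum_wT_w(a)=2a^2+a(1-2a)=a$. We get $c^-_S=\sqrt2$ and $c^+_S=2$. The same holds for the *cricket*, which has the additional edge $xv$.

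These are the only connected graphs with at most five nodes for which $c^-_S<c^+_S$. By Theorem 5.1, such a graph has $p>2\tau$ and several optimal covers. So $|X_0|\ge1$, $|I_0|\ge2$, and $|Q_0|\ge2$, which leaves only these two possibilities.

When $\kappa>\kappa_1$, a reducer can be full only by holding instances that belong to several covers. To meet the counting bound, the reducers must be almost full and must also share almost no instances. We show that the two demands conflict.

### 6.1 Two Structural Lemmas

**Lemma 6.1.** *Let $F$ be a fixed graph on $s$ nodes that has a packing of all its nodes and is not a disjoint union of edges. Suppose $R$ has density at most $\beta$ and $t(F,R)=(1-o(1))\beta^{s/2}$. Then there is a set $K$ such that the events "$\phi$ is a homomorphism" and "$\phi(V(F))\subseteq K$" differ with probability $o(\beta^{s/2})$.*

*Proof.* Let $P_4$ be the path with four nodes. We first show that $t(P_4,R)\ge(1-o(1))\beta^2$.

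If the packing consists of edges, another edge of $F$ joins two of them. So $t(F,R)\le t(P_4,R)\beta^{(s-4)/2}$, as required.

Otherwise, some cycle $C_l$ of the packing has $t(C_l,R)\ge(1-o(1))\beta^{l/2}$. Let $\lambda=\max|\lambda_i|$, in the notation of Lemma 2.1. Then $t(C_l,R)\le\lambda^{l-2}\beta$, so $\lambda^2\ge(1-o(1))\beta$. Now use $t(P_4,R)\ge t(C_4,R)\ge\lambda^4$.

Let $\beta'\le\beta$ be the density of $R$, and let $\pi$ be the distribution on nodes proportional to degree. Two independent samples from $\pi$ are adjacent with probability $t(P_4,R)/\beta'^2$. Hence $\beta'=(1-o(1))\beta$, and this probability is at least $1-\gamma^2$ for some positive $\gamma=o(1)$.

Let $Z$ be the set of nodes whose neighborhoods have $\pi$-measure at least $1-\gamma$. By Markov's inequality, $\pi(Z)\ge1-\gamma$. Let $K$ be a smallest set with $\pi(K)\ge1-\gamma$. Then $Z$ has at least $|K|$ nodes, each of degree at least $|K|$, so $\mu(K)^2\le\beta'$. On the other hand, at least a fraction $1-2\gamma$ of the edges lie within $K$.

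Therefore $\mu(K)^2=(1-o(1))\beta$, and all but a fraction $o(1)$ of the pairs in $K$ are adjacent. The two events thus hold together with probability $(1-o(1))\beta^{s/2}$, and each has probability at most $\beta^{s/2}$. ∎

Let $f$ be a function on the $s$-subsets of $[N]$. To form an *$\ell$-fold difference* of $f$, take $\ell$ disjoint pairs and $s-\ell$ further elements. Sum $f$ over the $2^\ell$ sets consisting of the further elements and one member of each pair, with a factor $-1$ for each pair whose second member is chosen.

**Lemma 6.2.** *Let $1\le\ell\le s/2$ and $\gamma>0$, and let $N$ be sufficiently large. If $f$ takes values in $\{0,1\}$ and all its $\ell$-fold differences vanish, then one of the two values is taken on at most a fraction $\gamma$ of the $s$-subsets.*

*Proof.* Suppose not. Erdős [8] proved that, for large $N$, any family containing a fraction $\gamma$ of the $s$-subsets includes all transversals of some $s$ disjoint sets of any prescribed size. Apply this to both values of $f$, and shrink the resulting $2s$ sets to make them disjoint.

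By the product Ramsey theorem [11], we can shrink them further, to $2s$ elements each, so that on their union $f$ depends only on how many elements come from each set. Now $f$ is a nonconstant function of multisets of size $s$ over the symbols $1,\dots,2s$, and its differences of order $\ell$ or more vanish. We write multisets as words, and we may assume $f(1^s)=0$.

Choose a multiset $A$ of minimum size $u$ such that $f(A\,j^i\,1^{s-u-i})=1$ for some symbol $j$ and some $i$. Fix $j$, and put
$$g(i)=f(A\,j^i\,1^{s-u-i}),\qquad 0\le i\le s-u.$$
We have $g(0)=0$. This is clear if $u=0$. If $u>0$, it follows from minimality, since one symbol of $A$ can take the role of $j$. So $g$ is not constant.

By minimality again, replacing any nonempty part of $A$ by 1's makes the value 0. So $g(i)$ is a $u$-fold difference of $f$. It follows that $u<\ell$ and that the $(\ell-u)$th differences of $g$ vanish. Thus $g$ is a nonconstant polynomial of degree at most $\ell-u-1$.

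Such a polynomial takes each value at most $\ell-u-1$ times. Hence $s-u+1\le2(\ell-u-1)$, which contradicts $s\ge2\ell$. ∎

### 6.2 The Characterization

**Theorem 6.1.** *Let $S$ have no isolated nodes. If $c^-_S=c^+_S$, then $r_S(k)\sim c^-_Sk^{1-1/\tau}$. Otherwise,*
$$\liminf_{k\to\infty}\frac{r_S(k)}{k^{1-1/\tau}}>c^-_S.$$

*Proof.* The first statement is part of Theorem 5.1. For the second, suppose that $\kappa>\kappa_1$ and that some sequence of schemes has $k,n\to\infty$ and $k\kappa\varepsilon^\tau\to1$.

Let $\mathcal M$ be the compact set of points where $\sum_wT_w$ is largest. Since $\kappa>\kappa_1$, at least two terms are nonzero at each point of $\mathcal M$. Also $p>2\tau$ by Theorem 5.1, so every $X_w$ is nonempty and $0\notin\mathcal M$.

*Step 1: The shape of a typical reducer.* By (1) and (3), all but $o(k)$ reducers have $t(S,R_i)=(\kappa-o(1))\varepsilon^\tau$. Call these reducers *full*. The estimates below are uniform over full reducers.

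Apply Lemma 5.1 to a full reducer. Its bounds must be nearly tight. So $a$ is within $o(1)$ of $\mathcal M$, $b=a-o(1)$, and for every optimal $w$,
$$\Pr[\mathcal E(X_w)]=(T_w(a)-o(1))\varepsilon^\tau.$$

Let $H=\{x\in B:d'(x)\ge\frac12\}$. On $B$ we have $|d'-1_H|\le2d'(1-d')$, so
$$\frac1n\sum_{x\in B}|d'(x)-1_H(x)|\le2(a-b)\varepsilon=o(\varepsilon).$$
Thus $\mu(H)=(a+o(1))\varepsilon$, and the edges from $B\setminus H$ to the complement of $B$ have density $o(\varepsilon)$.

Let $\mathcal A_w$ be the event that $\phi(X_w)\subseteq H$ and that $\phi$ maps $S[Q_w]$ homomorphically into $R'$. If $\mathcal E(X_w)$ holds and $\mathcal A_w$ fails, some single-edge piece is mapped to an edge from $B\setminus H$ to the complement of $B$. That has probability $o(\varepsilon^\tau)$. Also $\Pr[\mathcal A_w]\le(T_w(a)+o(1))\varepsilon^\tau$ by Lemma 2.1. Hence $\mathcal A_w$ and $\mathcal E(X_w)$ differ with probability $o(\varepsilon^\tau)$.

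*Step 2: Almost every instance is received once.* Consider the number of reducers into which $\phi$ is a homomorphism. It is at least 1 with probability $1-o(1)$, and its mean is at most $1+o(1)$. So its expected distance from 1 is $o(1)$.

Let $F_w(\phi)$ count the full reducers for which $\mathcal A_w$ holds. Since $k\varepsilon^\tau=O(1)$, Step 1 and Lemma 5.1(a) give
$$\mathbb E\Big|\sum_wF_w-1\Big|=o(1). \tag{4}$$
The $F_w$ are nonnegative integers, so (4) implies $\Pr[F_w=1]=\mathbb EF_w-o(1)$. Note that $F_w$ does not depend on the values of $\phi$ on $I_w$.

*Step 3: Suppose two optimal covers have the same set $Q_w$.* If $\frac12\notin\mathcal M$, let $w,w'$ be any such pair. If $\frac12\in\mathcal M$, let $w,w'$ be two covers whose terms are nonzero at $\frac12$; they have $Q_w=Q_{w'}=\emptyset$. In either case $T_w$ is positive on $\mathcal M$, so $\Pr[F_w=1]=\Omega(1)$.

We have $|X_w|=|X_{w'}|$, and the condition $\phi(X_w)\subseteq H$ treats all nodes of $X_w$ alike. Therefore, once $\phi$ is fixed on $Q_w\cup(X_w\cap X_{w'})$, the variables $F_w$ and $F_{w'}$ are independent and identically distributed. By the Cauchy–Schwarz inequality,
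$$\Pr[F_w=F_{w'}=1]\ge\Pr[F_w=1]^2=\Omega(1).$$
This contradicts (4).

*Step 4: Suppose no two optimal covers have the same set $Q_w$.* Then $\frac12\notin\mathcal M$. So for full reducers, every $T_w(a)$ is bounded away from 0. Take $w_0$ and $Y$ from Lemma 3.2, and let $s=|Q_0|$ and $\ell=|Y|$.

For a full reducer, $\Pr[\mathcal A_{w_0}]=\mu(H)^{|X_0|}\,t(S[Q_0],R')$. So Step 1 gives
$$t(S[Q_0],R')=(1-o(1))\big((1-2a)\varepsilon\big)^{s/2}.$$
Lemma 6.1 now supplies a set $K$ for this reducer.

Write $\alpha$ and $z$ for the restrictions of $\phi$ to $X_0$ and $Q_0$. Let $W(\alpha,z)$ count the full reducers for which $\alpha$ maps into $H$ and $z$ maps into $K$. Then $W$ is symmetric in the $s$ coordinates of $z$, and $\mathbb E|W-F_{w_0}|=o(1)$. The sum
$$\Sigma=W+\sum_{w\ne w_0}F_w$$
depends only on $(\alpha,z)$, and $\mathbb E|\Sigma-1|=o(1)$. Put $\rho(\alpha)=\Pr_z[W(\alpha,z)=1]$, so that $\mathbb E\rho=\Omega(1)$. We estimate $\mathbb E[\rho(1-\rho)]$ in two ways.

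First, fix $\gamma>0$. Fix $N$ large enough for Lemma 6.2, and large enough that two random $s$-subsets of $[N]$ are disjoint with probability at least $\frac12$. Choose $\alpha$ and nodes $z_1,\dots,z_N$ independently and uniformly. For an $s$-subset $J$ of $[N]$, let $f(J)=W(\alpha,(z_j)_{j\in J})$.

With probability $1-o(1)$, we have $\Sigma=1$ for every way of assigning to $Q_0$ nodes $z_j$ with distinct indices. In that event $f$ takes values in $\{0,1\}$, and its $\ell$-fold differences vanish. To see the latter, assign the $\ell$ pairs to the nodes of $Y$ and the other elements to $Q_0\setminus Y$. Every term of $1-\sum_{w\ne w_0}F_w$ ignores some node of $Y$, so its difference is 0.

By Lemma 6.2, independent random subsets $J,J'$ have $f(J)=1\ne f(J')$ with probability at most $\gamma+o(1)$. Given that they are disjoint, this probability is exactly $\mathbb E[\rho(1-\rho)]$. So $\mathbb E[\rho(1-\rho)]\le2\gamma+o(1)$. Since $\gamma$ is arbitrary,
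$$\mathbb E[\rho(1-\rho)]=o(1). \tag{5}$$

Second, fix an optimal $w\ne w_0$, and recall that $X_0\subseteq X_w$. Consider what one full reducer contributes to $\mathbb E[W\mid\alpha]$ and to $\mathbb E[F_w\mid\alpha]$. Both contributions are 0 unless $\alpha$ maps into $H$, and then both are $\Theta(\varepsilon^\tau)/\mu(H)^{|X_0|}$. So for some constant $\xi>0$,
$$\mathbb E[F_w\mid\alpha]\ge\xi\,\mathbb E[W\mid\alpha]\ge\xi\rho(\alpha).$$

It follows that $(1+\xi)\rho\le\mathbb E[\Sigma\mid\alpha]\le1+\delta$, where $\delta(\alpha)=\mathbb E[\,|\Sigma-1|\mid\alpha]$. Multiplying by $\rho\le1$ gives $\rho(1-\rho)\ge\xi\rho^2-\delta$. Hence
$$\mathbb E[\rho(1-\rho)]\ge\xi(\mathbb E\rho)^2-o(1)=\Omega(1),$$
which contradicts (5). ∎

When $c^-_S<c^+_S$, the upper bound need not be the answer either.

**Example 6.2.** For the chair, split the nodes into two halves, and hash each half evenly to the points of an affine plane of order $q$. Divide the edges within each half evenly among the $q+1$ directions of the plane. Create a reducer for each half and each line. It receives all edges at the nodes of that half that hash to the line. It also receives the edges within the other half that were given the line's direction.

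Consider an instance, and the half containing the image of $x$. If the image of $u$ or of $v$ is in the same half, use a line through its point and the point of $x$. Otherwise, use the line through the point of $x$ in the direction given to the edge $uv$. Either way, one reducer receives the instance.

There are $2q(q+1)$ reducers, and the load is at most $5/(4q)$ for large $n$. So the lower and upper limits of $r_S(k)/\sqrt k$ are greater than $\sqrt2$ and at most $5\sqrt2/4<1.77$.

## 7 Conclusions and Open Problems

For mapping schemes that route edges independently, the constant in the optimal communication cost stays between 1 and 3, however large the sample graph is. Counting the instances at one reducer predicts it exactly when a single cover accounts for the maximum, and in that case the hub-and-clique scheme is asymptotically optimal. Several questions remain.

- What is the constant for the chair? More generally, does $r_S(k)/k^{1-1/\tau}$ converge when $c^-_S<c^+_S$?
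- For triangles and large $n$, can $q+1$ copies of each edge support more than $q^3+q^2+q+1$ equal reducers? Counting allows up to $(q+1)^3$.
- What replaces the bound 3 when edges have directions or labels?
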